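# Correlated Equilibria of Risk-Averse Players: Hardness, and Tractability via Augmented Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated equilibria of risk-neutral players can be computed by linear programming and learned by no-regret dynamics. We show that both properties fail for risk-averse players. For any fixed rational mixture of expectation and conditional value-at-risk (CVaR) with positive weight on CVaR, finding an approximate correlated equilibrium is PPAD-complete in two-player games, even if one player is risk-neutral. With $n$ players and two actions each, constant accuracy requires $2^{\Omega(n)}$ payoff queries. This bound holds for every Lipschitz, strictly monotone preference that is not an increasing function of an expected utility, which gives a dichotomy. Our starting point is to treat the CVaR threshold as part of the action. The same view gives a remedy: if the mediator recommends the threshold as well, equilibria can again be computed and learned in polynomial time. On our hard $n$-player CVaR instances, one extra bit per recommendation suffices.

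## I. INTRODUCTION

Correlated equilibrium (CE) [1] is a standard target of multi-agent learning. A mediator privately recommends an action to each player, and no player wants to disobey. Simple learning rules converge to the set of CE [2]–[4], and a CE can be computed in polynomial time even in graphical games [5], [6]. Nash equilibria, in contrast, are PPAD-complete [7], [8] and need exponentially many payoff queries [9]. These results assume that players maximize expected utility. Agents that must avoid rare bad outcomes instead optimize criteria such as CVaR [10], and a growing literature studies games among risk-averse or robust agents [11]–[13].

There are two ways to bring risk into a game. If a player's own randomization counts as risk, equilibria may not exist, and deciding existence is NP-hard [14], [15]. If a player evaluates each action against its belief about the others, equilibria always exist [16]. We take the second view, under which Ref. [17] extended CE to cumulative prospect theory.

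The closest earlier results concern this extension. Ref. [18] showed that the set of CE can be disconnected. Ref. [19] showed that it need not be approachable, and that calibrated learning reaches only a larger set of *mediated* equilibria, which use richer messages. These results rule out particular methods, but not a centralized algorithm or specially designed self-play dynamics. As far as we know, it has remained open whether CE can be computed or learned efficiently without expected utility. Hardness results for correlated equilibria in other models rely on stationarity in stochastic games [20], coupled constraints [21], or continuous strategy sets [22].

Our approach comes from risk-averse reinforcement learning. Ref. [23], building on [24], turned a mean–CVaR control problem into a risk-neutral one by adding the CVaR threshold to the action. In a game, this means that each action of a risk-averse player is a bundle of risk-neutral actions, one per threshold. A mediator that names the threshold faces an ordinary game. A mediator that names only the bundle must pool situations that call for different thresholds, and the pooled recommendation may not be obeyed. We use this restriction to make unlikely events less likely, so that a CE can carry Boolean values through a cyclic circuit without accumulating error.

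We prove three results.

1. Recommending thresholds makes equilibria of mean–CVaR players efficiently computable and learnable (Theorem 1). This is a short consequence of the augmentation.
2. With ordinary recommendations, any departure from expected utility, under mild regularity, makes CE PPAD-hard in graphical games and exponentially hard to learn, both at constant accuracy (Theorem 2 and Corollary 1).
3. For mean–CVaR, the problem is PPAD-complete already for two players with deterministic payoffs, only one of whom is risk-averse (Theorem 3).

## II. PRELIMINARIES

### A. Games and Correlated Equilibria

Player $i\in\{1,\dots,n\}$ has a finite action set and a preference functional $\rho_i$ on lotteries. Each action profile $a$ gives it a finitely supported lottery $L_i(a)$ over prizes in $[-1,1]$. Under a belief $q$ about the other players' actions, the value of $a_i$ is
$$V_i(a_i,q)=\rho_i\Big(\sum_{a_{-i}}q(a_{-i})L_i(a_i,a_{-i})\Big).$$

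**Definition 1.** A distribution $\mu$ on action profiles is an *$\varepsilon$-CE* if, for every $i$,
$$\sum_{a_i:\,\mu(a_i)>0}\mu(a_i)\Big[\max_{a_i'}V_i\big(a_i',\mu(\cdot|a_i)\big)-V_i\big(a_i,\mu(\cdot|a_i)\big)\Big]\le\varepsilon. \tag{1}$$

For $\varepsilon=0$ this is the notion of [17]–[19]. For $\rho_i=\mathbb E$ it is the classical one.

In computational statements, $\mu$ is output as an explicit mixture of product distributions, which includes a list of profiles. A game is *graphical* if each $L_i$ depends on a bounded number of players. A *payoff query* names a profile $a$ and returns all the lotteries $L_i(a)$.

### B. Risk Measures and Non-Expected-Utility Preferences

For $\lambda\in[0,1]$ and $\alpha\in(0,1)$, the *mean–CVaR* value of a reward $r$ is $\rho(r)=(1-\lambda)\mathbb E[r]+\lambda\,\mathrm{CVaR}_\alpha[r]$, with the lower-tail CVaR. By [10],
$$\rho(r)=\max_{\eta}\ \mathbb E\Big[(1-\lambda)r+\lambda\eta-\frac{\lambda}{\alpha}(\eta-r)_+\Big], \tag{2}$$
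and the maximum is attained at an $\alpha$-quantile of $r$. For $r\le0$, integrating the tail gives
$$\rho(r)=-\int_0^\infty g\big(\Pr(r<-t)\big)\,dt,\qquad g(t)=\kappa t-\frac\lambda\alpha(t-\alpha)_+, \tag{3}$$
where $\kappa=1-\lambda+\lambda/\alpha$. The function $g$ is concave and nondecreasing, and $g(1)=1$.

**Definition 2.** A functional $\rho$ is *non-EU* if there are a finite prize set and a nonempty convex set $O$ of lotteries over it, open in the affine hull of the simplex, such that:

1. $\rho$ is Lipschitz on $O$;
2. $\rho$ has no local maximum in $O$;
3. there are no vector $u$ and function $h$ with $\rho(L)=h(u\cdot L)$ on $O$.

Mean–CVaR is non-EU whenever $\lambda>0$. Take the prizes $\{-1,-\tfrac12,0\}$, the coordinates $t_0=\Pr(r=-1)$ and $t_1=\Pr(r<0)$, and
$$O=\{0<t_0<t_1<1,\ t_0<\alpha\}. \tag{4}$$
Then $\rho=-\tfrac12(g(t_0)+g(t_1))$ is strictly decreasing in $t_0$. Its gradient is proportional to $(\kappa,\kappa)$ for $t_1<\alpha$ and to $(\kappa,1-\lambda)$ for $t_1>\alpha$. These vectors are not parallel, which gives property 3.

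### C. Two Hard Fixed-Point Problems

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$, subject to the following rules.

- **NOR** (two inputs, one output). If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** (one input, two outputs). At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Fact 1** ([25]). Pure-Circuit is PPAD-complete.

For $x\in\mathbb R^d$, let $\|x\|^2=\frac1d\sum_ix_i^2$. The next fact is the Euclidean Brouwer lower bound underlying [9]; see also [26].

**Fact 2.** There are constants $\Lambda,\varepsilon_0>0$ with the following property. Suppose that a randomized algorithm, given oracle access to any $f:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in $\|\cdot\|$, finds $x$ with $\|f(x)-x\|\le\varepsilon_0$ with probability at least $2/3$. Then it makes $2^{\Omega(d)}$ queries in the worst case.

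## III. CORRELATED EQUILIBRIA WITH AND WITHOUT AUGMENTED ACTIONS

### A. Recommending the Threshold

Suppose that all players are mean–CVaR, with levels $\alpha_i\ge\alpha$. Following [23], define a risk-neutral *augmented game*. Player $i$ chooses a pair $(a_i,\eta_i)$ and receives the expectation in (2), with $r\sim L_i(a)$ and $\eta=\eta_i$.

A *threshold $\varepsilon$-CE* is a distribution on profiles of pairs that satisfies (1) when the sum and the conditioning range over the pairs $(a_i,\eta_i)$. It is an approximate mediated equilibrium in the sense of [19], with a particularly small message space.

**Theorem 1.** *An exact threshold CE can be computed in polynomial time in two-player games and in graphical games. In any game with at most $A$ actions per player, uncoupled dynamics reach a threshold $\varepsilon$-CE with probability at least $2/3$ within*
$$T=O\Big(\frac{\hat A\log \hat A+\log n}{\alpha^2\varepsilon^2}\Big)$$
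*rounds, where $\hat A=O(A/\varepsilon)$. Each round uses at most $nA$ payoff queries.*

*Proof:* Let $\hat V_i(a_i,\eta_i,q)$ be the expected augmented payoff. If $\eta_i$ ranges over the prizes of player $i$, then (2) gives $V_i(a_i,q)=\max_{\eta}\hat V_i(a_i,\eta,q)$. Hence
$$\max_{a_i'}V_i(a_i',q)-V_i(a_i,q)\le\max_{a_i',\eta'}\hat V_i(a_i',\eta',q)-\hat V_i(a_i,\eta_i,q).$$
So every classical $\varepsilon$-CE of the augmented game is a threshold $\varepsilon$-CE. Linear programming and [5], [6] give the first claim.

For the second claim, restrict $\eta_i$ to a grid of spacing $\varepsilon/2$ starting at $-1$. Rounding $\eta$ down loses at most $\varepsilon/2$ in (2), so it suffices to find an $(\varepsilon/2)$-CE of the restricted game. That game has at most $\hat A$ actions per player and payoffs of range $O(1/\alpha)$.

Let each player run the algorithm of [4] against the realized actions of the others. Its swap regret is $O(\alpha^{-1}\sqrt{T\hat A\log\hat A})$. Azuma's inequality, with a union bound over the $n\hat A^{\hat A}$ swap functions, transfers this guarantee to the empirical distribution of play. ∎

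For mean–CVaR, the lower bounds of Theorem 2 will use only lotteries in (4). Their optimal threshold is always $-\frac12$ or $0$, so on those games one extra bit per recommendation is enough for Theorem 1.

### B. Filters, Splitters and Relays

From now on, the mediator recommends actions only. Consider a player with actions $1$ and $0$. Its *gap function* is $\Delta(q)=V(1,q)-V(0,q)$. Let $P$ be an $\varepsilon$-CE, and let $K$ be the event that this player plays $1$. By (1),
$$P(K)\,\Delta(P(\cdot|K))\ge-\varepsilon,\qquad P(K^c)\,\Delta(P(\cdot|K^c))\le\varepsilon. \tag{5}$$
We say that $K$ *obeys $\Delta$ up to $\varepsilon$* if (5) holds, where a term of probability zero is read as zero.

**Definition 3.** Fix a probability measure $P$ and a tolerance $\varepsilon$. An event $K$ is

- an *$(m,B,C)$-filter* for events $S\subseteq E$ if
  - (F1) $P(E)\le Bm$ and $P(S)\le m$ together imply $P(S\cap K)\le\frac34m$, and
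  - (F2) $P(K^c)\le C(P(E^c)+\varepsilon)$;
- a *$(\delta,C)$-splitter* for $E$ if
  - (S1) $\min\{P(E\cap K),P(E^c\cap K)\}\le\delta$, and
  - (S2) $P(K^c)\le C(\min\{P(E),P(E^c)\}+\varepsilon)$;
- a *$C$-relay* for $E$ if $P(K)\le C(P(E)+\varepsilon)$ and $P(K^c)\le C(P(E^c)+\varepsilon)$.

The filter is the main device. Intersecting with it shrinks an unlikely event and leaves a nearly certain event nearly certain. Below we write $e=q(E)$ and $s=q(S)$.

**Lemma 1.** *Let $K$ obey a gap function up to $\varepsilon$.*

*(a) Let the gap function be $\Delta_m(e,s)$, from a family with constants $\beta,\sigma>0$ such that, for each fixed $B'$ and as $m\to0$,*
$$\begin{aligned}\Delta_m(e,s)&=\beta(m/2-s)+o(m)&&\text{uniformly for } s\le e\le B'm,\\ \Delta_m(e,s)&\ge\sigma&&\text{for } e\ge1-\sigma.\end{aligned} \tag{6}$$
*For each $B$ there is $m_0(B)>0$ such that, if $m\le m_0(B)$ and $\varepsilon<\beta m/10$, then $K$ is an $(m,B,1/\sigma)$-filter. Moreover, (F1) holds with $0.7$ in place of $\frac34$.*

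*(b) If $\Delta(e)$ is continuous, positive at $0$ and $1$, and negative on $[\delta,1-\delta]$, then $K$ is a $(\delta,C_\delta)$-splitter for all small $\varepsilon$.*

*(c) If $\Delta(e)$ is continuous and $\Delta(0)<0<\Delta(1)$, then $K$ is a $C$-relay.*

*The constants in (b) and (c) depend only on $\Delta$.*

*Proof:* (a) Suppose that $P(E)\le Bm$, $P(S)\le m$ and $P(S\cap K)>0.7m$.

If $P(K)\ge0.1$, then $P(E|K)\le10Bm$, and (6) gives
$$P(K)\Delta_m(P(\cdot|K))=\beta\big(P(K)m/2-P(S\cap K)\big)+o(m)\le-0.2\beta m+o(m).$$
If $P(K)<0.1$, then $P(E|K^c)\le10Bm$. Since $P(S\cap K^c)<0.3m$,
$$P(K^c)\Delta_m(P(\cdot|K^c))\ge\beta(0.45m-0.3m)-o(m).$$
For small $m$, both cases contradict (5). This proves (F1).

If $P(E|K^c)\ge1-\sigma$, then (5) and (6) give $\sigma P(K^c)\le\varepsilon$. Otherwise $\sigma P(K^c)\le P(E^c)$. This proves (F2).

(b) Choose $\sigma'>0$ such that $\Delta\le-\sigma'$ on $[\delta,1-\delta]$ and $\Delta\ge\sigma'$ on $[0,\sigma']\cup[1-\sigma',1]$. Either $P(E|K)\notin[\delta,1-\delta]$ or $P(K)\le\varepsilon/\sigma'$. Both cases give (S1) when $\varepsilon\le\sigma'\delta$. Likewise, either $P(E|K^c)\in[\sigma',1-\sigma']$ or $P(K^c)\le\varepsilon/\sigma'$. Both cases give (S2) with $C_\delta=1/\sigma'$.

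(c) Apply the argument for (F2) at both endpoints. ∎

No risk-neutral player satisfies (6), because an affine gap with the first property is negative at $e=s=1$. A hidden threshold supplies the missing kink. For example, the three functions
$$\begin{aligned}
\text{filter:}\quad&\frac m2-s+\frac{2(e-\alpha)_+}{1-\alpha},\\
\text{splitter:}\quad&\frac\delta2-\frac e\alpha+\frac{(e-\alpha)_+}{\alpha(1-\alpha)}=\frac\delta2-\min\Big\{\frac e\alpha,\frac{1-e}{1-\alpha}\Big\},\\
\text{relay:}\quad&2e-1+(e-\alpha)_+
\end{aligned} \tag{7}$$
satisfy (a), (b) and (c), with $\beta=1$ and $\sigma=(1-\alpha)/4$. Section III-D realizes them with CVaR.

First we show that every non-EU preference admits gap functions of these three kinds. The proof uses the local utility function of [27].

**Lemma 2.** *If $\rho$ is non-EU, then gap functions as in Lemma 1(a), (b) and (c) can be realized with lotteries in $O$, for all small $m$ and all $\delta\in(0,\frac12)$.*

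*Proof:* The functional $\rho$ is Lipschitz and nonconstant on $O$. By Rademacher's theorem, it is differentiable at some $R\in O$ with nonzero derivative $u$. Fix a vector $v$ with coordinate sum zero and $u\cdot v=1$.

Since $\rho$ is not a function of $u\cdot L$, there are $Q_+,Q_-\in O$ with
$$u\cdot Q_+=u\cdot Q_-,\qquad\rho(Q_+)>\rho(Q_-).$$
Choose $\beta>0$ so small that $Q_+-\beta sv\in O$ and $\rho(Q_+-\beta sv)>\rho(Q_-)$ for all $s\in[0,1]$.

*Filter.* Assign lotteries as follows.

| | $E^c$ | $S$ | $E\setminus S$ |
|---|---|---|---|
| action 1 | $R+\beta mv/2$ | $Q_+-\beta v$ | $Q_+$ |
| action 0 | $R$ | $Q_-$ | $Q_-$ |

The gap function is
$$\Delta_m(e,s)=\rho\big((1-e)R+eQ_++\beta((1-e)m/2-s)v\big)-\rho\big((1-e)R+eQ_-\big).$$
For $e=O(m)$, both arguments are $R+O(m)$. Expanding at $R$ and using $u\cdot Q_+=u\cdot Q_-$ gives the first line of (6). As $e\to1$, the arguments approach $Q_+-\beta sv$ and $Q_-$, uniformly in $s$ and in small $m$. This gives the second line.

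*Splitter.* Take $S=E$ and fix a small $m$. By (6), the function $t\mapsto\Delta_m(t,t)$ is positive at $0$ and $1$ and negative at $m$. Let $(t_0,t_1)$ be the largest interval around $m$ on which it is negative.

Assign to $E^c$ the pair of mixed lotteries at $t_0$, and to $E$ the pair at $t_1$. The resulting gap is zero at $0$ and $1$ and negative in between. Since $\rho$ has no local maximum, we can replace the two lotteries of action $1$ by strictly better ones, arbitrarily close to them. The gap becomes positive at both endpoints and stays negative on $[\delta,1-\delta]$.

*Relay.* Give actions $(1,0)$ the lotteries $(Q_+,Q_-)$ on $E$ and $(Q_-,Q_+)$ on $E^c$. ∎

We now assemble these devices. For $\delta<\frac12$, let $\mathrm{val}_\delta(E)$ be $0$ if $P(E)\le\delta$, $1$ if $P(E)\ge1-\delta$, and $\bot$ otherwise.

A *network* is a finite sequence of filters and splitters. Each is attached to Boolean combinations of the input events and of earlier events in the sequence. The outputs are also Boolean combinations of these events. The next lemma uses only the inequalities of Definition 3.

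**Lemma 3.** *Let $C\ge1$, and let positive numbers $m_0(B)$ and $C_\delta$ be given for all $B$ and $\delta$. Allow $(m,B,C)$-filters with $m\le m_0(B)$, and $(\delta,C_\delta)$-splitters. There is $\delta_0\in(0,\frac12)$ such that, for every $\delta\in(0,\frac12)$, there are networks with the following properties for all small $\varepsilon$.*

*(a) One network maps $E$ to $E^*$ so that $\mathrm{val}_\delta(E^*)=\mathrm{val}_{\delta_0}(E)$ whenever the latter is $0$ or $1$.*

*(b) For each of NOR and PURIFY, one network satisfies the gate's rule when its inputs are read with $\mathrm{val}_{\delta_0}$ and its outputs with $\mathrm{val}_\delta$.*

*Proof:* (a) Put $\theta=\frac34$. Choose $k$ such that $D=1+2kC$ satisfies $D\theta^k\le\frac12$. Let $B=\theta^{-k}$, and fix a positive rational $\delta_0\le\min\{m_0(B),\frac14\}/D$.

For $w\le D\delta_0$, define an event $\Pi_w(E)$ as follows. Start with $S_0=E$. For $l=1,\dots,k$, let $K_l$ be a $(\theta^{l-1}w,B,C)$-filter for $S_{l-1}\subseteq E$, and put $S_l=S_{l-1}\cap K_l$. Set $\Pi_w(E)=S_k$. Induction with (F1) and a union bound with (F2) give
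$$\begin{aligned}P(E)\le w\ &\Longrightarrow\ P(\Pi_w(E))\le\theta^kw,\\ \max\{P(E^c),\varepsilon\}\le t\ &\Longrightarrow\ P(\Pi_w(E)^c)\le Dt.\end{aligned} \tag{8}$$

For $w\le\delta_0$, put $E'=\Pi_w(E)^c$ and $E''=\Pi_{Dw}(E')^c$. Let $\varepsilon\le\theta^kw$ and apply (8) twice.

- If $P(E)\le w$, then $P(E'^c)\le\theta^kw$, so $P(E'')\le D\theta^kw\le w/2$.
- If $P(E^c)\le w$, then $P(E')\le Dw$, so $P(E''^c)\le\theta^kDw\le w/2$.

Thus the map $E\mapsto E''$ halves the error on both sides. Repeat it with $w=\delta_0,\delta_0/2,\dots$ until the error is at most $\delta$.

(b) For NOR, apply (a) to both inputs with target error $\delta/2$, and output $(E_1^*\cup E_2^*)^c$.

For PURIFY, apply (a) with target error $w=\delta/(1+2C_\delta)$, and take $\varepsilon\le w$. Attach a $(\delta,C_\delta)$-splitter $K$ to $E^*$, and output
$$F_1=E^*\cap K,\qquad F_2=E^*\cup K^c.$$
By (S1), either $P(F_1)\le\delta$ or $P(F_2^c)\le\delta$. So one output has a value in $\{0,1\}$.

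If the input has value $0$ or $1$, then (S2) gives $P(K^c)\le2C_\delta w$. Both outputs agree with $E^*$ on $K$, so both take the input's value, with error at most $w+2C_\delta w=\delta$. ∎

### C. Games with Many Players

**Theorem 2.** *Let $\rho$ be non-EU. There is a constant $\varepsilon>0$, depending only on $\rho$, such that the following hold for games in which every player has two actions and preference $\rho$.*

*(a) Finding an $\varepsilon$-CE of a graphical game is PPAD-hard.*

*(b) Every randomized algorithm that finds an $\varepsilon$-CE of each $n$-player game with probability at least $2/3$ makes $2^{\Omega(n)}$ payoff queries in the worst case.*

*Proof:* By Lemmas 1 and 2, each filter, splitter or relay can be implemented by one new player. Its defining inequalities then hold under every $\varepsilon$-CE $P$, for small $\varepsilon$.

Let $C\ge1$ bound the filter and relay constants. Take $\delta_0$ from Lemma 3, put $\delta=\delta_0/(2C)$, and require $\varepsilon\le\delta$. A relay $K$ for an event $F$ then satisfies
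$$\mathrm{val}_\delta(F)\in\{0,1\}\ \Longrightarrow\ \mathrm{val}_{\delta_0}(K)=\mathrm{val}_\delta(F). \tag{9}$$

Both constructions below use a fixed finite list of networks and lotteries, so one constant $\varepsilon$ serves throughout. Since $\rho$ is Lipschitz, the lotteries can be made rational after reducing $\varepsilon$ by a constant factor.

(a) Given a Pure-Circuit instance, create a relay player for each node $w$, and let $K_w$ be the event that it plays $1$. For each gate, add the network of Lemma 3(b), with the events $K_w$ of the gate's input nodes as inputs. Attach the relays of the output nodes to the network's outputs.

Each player's lottery depends on a bounded number of players. By Lemma 3(b) and (9), the assignment $w\mapsto\mathrm{val}_{\delta_0}(K_w)$ solves the instance. Fact 1 gives the claim.

(b) Let $f$ be as in Fact 2, and fix an integer $\ell\ge\max\{3,\,2(\Lambda+1)^2/(\delta\varepsilon_0^2)\}$. For each coordinate $i\le d$, build a binary tree of PURIFY gates with $\ell$ leaves, as in [25], and implement it as in part (a). At most one leaf of each tree has value $\bot$. If the root has value $0$ or $1$, all leaves share that value.

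Apply Lemma 3(a) to each leaf with target error $1/\ell$. Let $X_i$ be the fraction of the resulting $\ell$ events of tree $i$ that occur. The vector $X\in[0,1]^d$ is a function of the action profile, and it does not depend on the root players. Make the root of tree $i$ a relay for
$$F_i=\{f_i(X)>X_i\}.$$
The game has $\Theta(d)$ players, and one evaluation of $f$ answers any payoff query.

Given an $\varepsilon$-CE, let $\bar x_i$ be the fraction of leaves of tree $i$ with value $1$. Computing $\bar x$ needs no queries, and
$$\mathbb E(X_i-\bar x_i)^2\le\mathbb E|X_i-\bar x_i|\le2/\ell.$$

Write $\Phi(x)=f(x)-x$. If $\Phi_i(\bar x)>0$, then $\bar x_i<1$, so root $i$ does not have value $1$. By (9), $P(\Phi_i(X)\le0)>\delta$. If $\Phi_i(\bar x)<0$, then $\bar x_i>0$, so root $i$ does not have value $0$, and $P(\Phi_i(X)>0)>\delta$. In every case,
$$\delta\,\Phi_i(\bar x)^2\le\mathbb E\big(\Phi_i(X)-\Phi_i(\bar x)\big)^2.$$
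Averaging over $i$ gives
$$\delta\|\Phi(\bar x)\|^2\le(\Lambda+1)^2\,\mathbb E\|X-\bar x\|^2\le2(\Lambda+1)^2/\ell\le\delta\varepsilon_0^2.$$
So $\bar x$ is an $\varepsilon_0$-approximate fixed point, and Fact 2 applies. Dummy players handle the remaining values of $n$. ∎

Part (b) covers learning dynamics. Suppose that in each round every player learns the lottery of both of its actions against the realized actions of the others. Such a round costs at most $n+1$ queries. Hence no dynamics with this or weaker feedback reach an $\varepsilon$-CE in $2^{o(n)}$ rounds, even if the players coordinate.

Call $\rho$ *strictly monotone* if moving probability to a larger prize strictly increases it.

**Corollary 1.** *Let $\rho$ be Lipschitz and strictly monotone on the lotteries over a finite prize set. Exactly one of the following holds.*

1. *$\rho$ is an increasing function of an expected utility. Then a CE of a graphical game can be computed in polynomial time, and an $\varepsilon$-CE can be learned in $\mathrm{poly}(A,\log n,1/\varepsilon)$ rounds.*
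2. *$\rho$ is non-EU, and both lower bounds of Theorem 2 hold.*

*Proof:* Let $O$ be the interior of the simplex. Strict monotonicity excludes local maxima in $O$. So either $\rho$ is non-EU, or $\rho(L)=h(u\cdot L)$ on $O$ and, by continuity, on the whole simplex.

In the latter case, fix two prizes and move mass from the smaller to the larger. This strictly increases $\rho$ from every point of $O$, so $h$ is strictly monotone. After changing the sign of $u$ if necessary, $h$ is increasing. It is Lipschitz because $\rho$ is. Therefore every classical $\varepsilon$-CE for the utility $u$ is an $O(\varepsilon)$-CE for $\rho$, and [4]–[6] apply. ∎

For example, entropic risk falls in the first case. Mean–CVaR with any $\lambda>0$ is covered by Theorem 2, by Section II-B.

### D. Games with Two Players

For two risk-neutral players, a CE is the solution of a linear program with as many variables as the payoff table has entries. One risk-averse player is enough to make the problem as hard as finding a Nash equilibrium.

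**Theorem 3.** *Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$. Consider two-player games with at most $N$ actions per player and deterministic payoffs in $[-1,1]$. Let the row player use mean–CVaR with parameters $(\lambda,\alpha)$, and let the column player be risk-neutral. Finding an $N^{-14}$-CE is PPAD-complete.*

*Proof:* **Membership.** For a product distribution $p$, the quantity $\sum_ap_i(a)V_i(a,p_{-i})$ is linear in $p_i$, Lipschitz in $p_{-i}$, and computable in polynomial time. So Nash's improvement map applies unchanged. A sufficiently accurate fixed point of that map is a product distribution satisfying (1), and finding one is in PPAD [7].

For hardness, we reduce from Pure-Circuit. The row player hosts the devices (7). The column player hosts a copy of the bits of each gate, so that these bits have a joint law. A hide-and-seek game of the kind used in [7], [8] spreads play over all of them. All $O(\cdot)$ constants below depend only on $\lambda$ and $\alpha$.

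**Step 1: the game.** Let $C\ge1$, $m_0(B)$ and $C_\delta$ be the constants that Lemma 1 gives for (7). Apply Lemma 3 with $20C$ in place of $C$, with $20C_{\delta/2}$ in place of $C_\delta$, and with $\delta=\delta_0/(42C)$. All parameters can be taken rational.

Give each gate its network and each node a relay. Every device receives its gap function from (7), with parameter $\delta/2$ for splitters.

Choose $M$ such that $\alpha(M-1)$ is an integer and $M$ exceeds both a large constant and the total number of devices and gates. We can take $M$ linear in the instance size. Put $\tau=M^{-7}$. Each player's actions are divided into $M$ *blocks*.

- Each device occupies a row block $i$, with actions $(i,z)$ for $z\in\{0,1\}$.
- Each gate occupies a column block $j$, with actions $(j,b)$. The vector $b$ has one bit $b_i$ for each filter or splitter $i$ of the gate, and one for the relay $i$ of each input node.
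- The indices used for devices and for gates are disjoint. Every other block has a single action.

Inside gate $j$, each input, filter and splitter is represented by the event $\{b_i=1\}$. All events of the network are then sets of vectors $b$.

Let $j(i)$ be the gate to which device $i$ is attached. For a relay, this is the gate that outputs its node. The gap function of device $i$ has the form
$$\Delta_i(q)=\mathbb E_q[\varphi_i(b)]+H_i\,(q(E_i)-\alpha)_+,\qquad H_i>0, \tag{10}$$
where $q$ is a law on the vectors $b$ of gate $j(i)$. Put $h_i=\alpha\kappa H_i/\lambda$. Choose a set $J_i$ of $\alpha(M-1)-1$ column blocks, excluding $i$ and $j(i)$.

If the two players choose blocks with the same index, the row player gets $-1$ and the column player gets $1$. All other payoffs are zero, with three exceptions.

- Row action $(i,1)$ pays $-\tau h_i$ against the blocks in $J_i$, and against $(j(i),b)$ with $b\in E_i$.
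- Row action $(i,0)$ pays $-\tau\big(h_i|J_i|+h_i\mathbf 1_{E_i}(b)+\varphi_i(b)\big)$ against $(j(i),b)$. This is negative for large $M$.
- Column action $(j,b)$ pays $\tau b_i(z-\frac{19}{20})$ against $(i,z)$, whenever $b$ has a bit $b_i$.

These exceptional payoffs have absolute value at most $\tau'=O(M\tau)$. We have $M\le N=O(M)$, so it suffices to decode a $\tau^2$-CE $\mu$.

**Step 2: beliefs about blocks are nearly uniform.** Write $x$ and $y$ for row and column actions, and $i$ and $j$ for their blocks. Let $\pi$ be the probability that the block indices coincide.

Under a belief $q$, the value of a row action in block $i$ is within $\tau'$ of $-g(q(i))$. Let $t_*=\min_jq(j)\le1/M$. Since $g$ is concave, $g(1)=1$ and $g(t_*)\le\frac12$, we have $g(t)-g(t_*)\ge(t-t_*)/2$ for $t\ge t_*$.

The row player can move to the least likely column block, and the column player can move to the most likely row block. So (1) gives
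$$\sum_y\max_i\mu(i,y)-O(M\tau)\le\pi\le\sum_x\min_j\mu(x,j)+O(M\tau).$$
The left sum is at least $1/M$ and the right sum is at most $1/M$. Hence both are within $O(M\tau)$ of $1/M$.

For any $M$ numbers, the total absolute deviation from their mean is at most $2M$ times the distance from the mean to either extreme. Therefore
$$\sum_{x,j}\Big|\mu(x,j)-\frac{\mu(x)}M\Big|+\sum_{i,y}\Big|\mu(i,y)-\frac{\mu(y)}M\Big|=O(M^2\tau). \tag{11}$$
In particular, $\mu(i,j)=M^{-2}+O(M^2\tau)\ge1/(2M^2)$ for all $i$ and $j$.

Let $\nu_{ij}$ be the law of $(z,b)$ given both blocks. Let $P_j$ be the law of $b$ given column block $j$, and let $p_i$ be the law of $z$ given row block $i$. By (11), the marginals of $\nu_{ij}$ are within $O(M^4\tau)$ of $p_i$ and $P_j$ in $\ell_1$.

**Step 3: the row player obeys (10).** Fix a device $i$, and let $G_i(q)$ be the value of $(i,1)$ minus the value of $(i,0)$.

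Suppose first that $q$ is exactly uniform over column blocks, and put $e=q(E_i\,|\,j(i))$. Action $(i,0)$ has a negative payoff with probability $2/M\le\alpha$, so by (3) its value is $\kappa$ times its mean. Action $(i,1)$ has a negative payoff with probability
$$\frac{1+|J_i|+e}{M}=\alpha+\frac{e-\alpha}{M}.$$
Thus its optimal threshold switches from $0$ to $-\tau h_i$ as $e$ passes $\alpha$. By (3), its value is $\kappa$ times its mean, plus $\frac{\lambda\tau h_i}{\alpha M}(e-\alpha)_+$. The two means differ by $\frac\tau M\mathbb E_q[\varphi_i\,|\,j(i)]$. Hence
$$G_i(q)=\frac{\kappa\tau}M\,\Delta_i\big(q(\cdot\,|\,j(i))\big). \tag{12}$$

For an arbitrary $q$, the integrands in (3) for the two actions coincide for $t>\tau'$. So $G_i$ is $2\kappa\tau'$-Lipschitz in $\ell_1$.

For $x=(i,z)$, reweight the belief $\mu(\cdot|x)$ to be uniform over blocks, keeping its conditional law within each block (chosen arbitrarily on blocks of mass zero). By (11), this changes $\mu(x)G_i$ by $O(M^3\tau^2)$. Now (1) and (12) give
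$$(2z-1)\,\mu(x)\,\Delta_i\big(\mu(\cdot\,|\,x,j(i))\big)\ge-O(M^4\tau).$$
Since $\nu_{i,j(i)}(z)\le2M^2\mu(x)$, the event $\{z=1\}$ obeys $\Delta_i$ under $\nu_{i,j(i)}$ up to $O(M^6\tau)=O(1/M)$.

Let $\bar\nu_{ij}$ have $b$-marginal exactly $P_j$, and the same law of $z$ given $b$ as $\nu_{ij}$. The two measures are within $O(M^4\tau)$ of each other. For a gap of the form (10), the quantities in (5) are
$$\mathbb E_\nu[\varphi_i\mathbf 1_F]+H_i\big(\nu(E_i\cap F)-\alpha\nu(F)\big)_+,\qquad F\in\{K,K^c\},$$
which are Lipschitz in $\nu$. So $\{z=1\}$ also obeys $\Delta_i$ up to $O(1/M)$ under $\bar\nu_{i,j(i)}$, and Lemma 1 applies to that measure.

**Step 4: the column player's bits inherit the properties.** Suppose that gate $j$ has a bit $b_i$, and let $F$ be any set of vectors $b$. Consider the deviation that changes $b_i$ from $1$ to $0$ whenever $b\in F$, and the deviation that always changes $b_i$ from $0$ to $1$. Each gains at most $\tau^2$. Dividing by $\tau\mu(i,j)$ and passing to $\bar\nu_{ij}$ gives
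$$\begin{aligned}P_j(F\cap\{b_i=1\})&\le\tfrac{20}{19}\,\bar\nu_{ij}(F\cap\{z=1\})+O(1/M),\\ P_j(b_i=0)&\le20\,\bar\nu_{ij}(z=0)+O(1/M).\end{aligned} \tag{13}$$

Note that $\frac{20}{19}\cdot0.7<\frac34$ and $\frac{20}{19}\cdot\frac\delta2<\delta$. So, under $P_j$ and for large $M$, the event $\{b_i=1\}$ is an $(m,B,20C)$-filter or a $(\delta,20C_{\delta/2})$-splitter, as required, with tolerance $O(1/M)$. Lemma 3(b) therefore holds in every gate.

**Step 5: decoding.** For a node with relay $i$, assign the value $\mathrm{val}_{\delta_0/21}(\{z=1\})$ under $p_i$.

If this value is $0$ or $1$, then by (13) and Step 2, the input event $\{b_i=1\}$ has the same $\mathrm{val}_{\delta_0}$ in every gate that reads the node.

If a gate's output event has $\mathrm{val}_\delta\in\{0,1\}$, then under $p_i$ its relay takes the opposite action with probability at most $C\delta+O(1/M)\le\delta_0/21$. So the output node has the same value.

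Together with Lemma 3(b), these two statements show that the assignment satisfies every gate. ∎

## IV. AN ILLUSTRATIVE EXAMPLE

A single filter can be solved exactly. Let $\lambda=1$ and $\alpha=\frac12$, and let $E$ be an event determined by the other players.

Action $1$ pays $-\frac12$ on $E$ and $0$ otherwise. Action $0$ pays $0$ with probability $\frac12$. With the remaining probability, it pays $-\frac{61}{80}$ on $E$ and $-\frac1{80}$ otherwise. By (3),
$$\Delta(e)=\tfrac1{80}-\tfrac e4+\big(e-\tfrac12\big)_+.$$
Action $1$ is optimal for $e\le\frac1{20}$, with threshold $0$, and for $e\ge\frac{13}{20}$, with threshold $-\frac12$. Action $0$ is optimal in between.

Suppose that $P(E)=0.1$. A mediator that names thresholds can recommend action $1$ everywhere, with threshold $-\frac12$ on $E$ and $0$ on $E^c$. Then $P(E\cap K)=0.1$.

A mediator that names only actions cannot do this, because the pooled belief $e=0.1$ favors action $0$. It has two options.

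- If $P(E|K)\le\frac1{20}$, then $P(E\cap K)\le0.05$.
- If $P(E|K)\ge\frac{13}{20}$, obedience on $K^c$ still requires $P(E|K^c)\ge\frac1{20}$. Hence $P(K)\le\frac1{12}$ and $P(E\cap K)\le\frac{13}{240}\approx0.054$.

Every exact CE therefore removes almost half of the event $E$. Lemma 3 repeats this step on both sides of a bit.

## V. CONCLUSIONS

We determined when correlated equilibria are tractable for Lipschitz, strictly monotone preferences. They can be learned with polynomially many payoff queries exactly when the preference is an increasing function of an expected utility. For mean–CVaR, computing one is PPAD-complete already with two players. The obstacle is a threshold that the player optimizes but the mediator does not announce, and adding it to the action restores the classical algorithms.

Three questions remain open. Theorem 3 needs inverse-polynomial accuracy, and we do not know the complexity of the two-player problem at constant accuracy. We also do not know whether the two-player result extends to every non-EU preference. Finally, our filter uses obedience to each recommendation separately, so the proofs do not cover coarse correlated equilibria.
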